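\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\renewcommand{\P}{\mathbb{P}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\my}{\mathbf{y}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{I}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The trade-off between size and weight \\ for memorization with two-layer neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

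\begin{abstract}
To memorize $n$ unit vectors in $\R^d$, a two-layer ReLU network needs about $n/d$ neurons and total weight about $\sqrt n$. In 2020, Bubeck, Eldan, Lee and Mikulincer showed that both bounds can nearly be met at once when the points are almost as orthogonal as random ones. On other data the two resources compete. We determine the whole trade-off between them, for every well-separated data set. Up to polylogarithmic factors, $k$ neurons of total weight $W$ memorize random labels \emph{if and only if} at most $kr+W^2\rho^2$ of the points lie within distance $\rho$ of any $r$-dimensional subspace, for all $r$ and $\rho$. The same resources fit arbitrary bounded labels on $99\%$ of the points, and interpolate them exactly under a mild strengthening of separation. It follows that total weight $\tilde O(\sqrt n)$ requires no isotropy at all, and that Gaussian data with covariance spectrum $j^{-\alpha}$, $\alpha>1$, obeys the scaling law $W^2k^{\alpha-1}\approx n^{\alpha}$.
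\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\psi(t)=\max(0,t)$. A two-layer network with $k$ neurons and its \emph{total weight} are
\[
f(x)=\sum_{\ell=1}^k a_\ell\,\psi(w_\ell\cdot x+b_\ell),
\qquad
\WW(f)=\sum_{\ell=1}^k|a_\ell|\sqrt{\|w_\ell\|^2+b_\ell^2}.
\]
For an integer $k\ge1$ and a real $W\ge1$, let $\cF_{k,W}$ be the class of networks with at most $k$ neurons and total weight at most $W$. The data consists of $n\geq 2$ points $x_1,\dots,x_n\in\mathbb S^{d-1}$. A network \emph{fits} the labels $\my\in\R^n$ if $|f(x_i)-y_i|\le 1/2$ for all $i$, and it \emph{interpolates} them if $f(x_i)=y_i$ for all $i$. We ask which pairs $(k,W)$ suffice to memorize labels on a given data set.

Baum \cite{Baum} showed that about $n/d$ threshold neurons suffice for points in general position. Bubeck, Eldan, Lee and Mikulincer \cite{BELM} extended this to ReLU, pointed out that the resulting weights are very large, and asked for size and weight to be small together. Their harmonic network memorizes approximately with $k=\tilde O(n/d)$ and $W=\tilde O(\sqrt n)$, provided that $n\le\mathrm{poly}(d)$ and $|x_i\cdot x_j|=\tilde O(1/\sqrt d)$. Both bounds are nearly optimal, so under this hypothesis there is nothing to trade. As we will see, the situation is different once the data is anisotropic.

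\paragraph{A quantitative form of general position.}
Suppose that many points lie within distance $\rho$ of a subspace $V$. Along $V$ the network has about $k\dim V$ parameters. Across $V$ the points have norm at most $\rho$, and a network of weight $W$ can store about $W^2\rho^2$ labels on such short vectors. This suggests the following condition.

\begin{definition}
The data is \emph{$(k,W)$-spread} if for every linear subspace $V\subseteq\R^d$ and every $\rho\ge0$,
\begin{equation}\label{eq:spread}
\#\{i:\dist(x_i,V)\le\rho\}\ \le\ k\dim V+W^2\rho^2 .
\end{equation}
\end{definition}

The extreme cases $V=\R^d$ and $V=\{0\}$ are the two classical constraints $kd\ge n$ and $W^2\ge n$. Nearly coincident points force large weights for an unrelated reason, so we also assume separation.

\begin{definition}
Let $\delta\in(0,1]$. The data is \emph{$\delta$-separated} if $\|x_i-x_j\|\ge\delta$ for $i\ne j$. It is \emph{$\delta$-separated of order $q$} if $\|\sum_i m_ix_i\|\ge\delta$ for every nonzero $m\in\mathbb Z^n$ with $\sum_i m_i=0$ and $\sum_i|m_i|\le2q$.
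\end{definition}

Order one is plain separation, and we never need an order above $\lceil\log n\rceil$. This is still a weak requirement. By diagonal dominance, order $q$ holds with $\delta=1$ as soon as $|x_i\cdot x_j|\le1/(4q)$ for $i\neq j$. By a union bound over $m$, order $\lceil\log n\rceil$ holds with high probability for independent samples from any distribution that gives every ball of radius $\delta$ mass at most $e^{-C\log^2n}$. Here and below, $c$ and $C$ denote positive absolute constants whose values may change.

\paragraph{Main result: crowding near a subspace is the only obstruction.}

\begin{theorem}[Informal]\label{thm:informal}
Let the data be $\delta$-separated. Up to multiplying $k$ and $W$ by a fixed polynomial in $\log(2W)/\delta$, the following are equivalent:
\begin{enumerate}
\item[(i)] the data is $(k,W)$-spread;
\item[(ii)] $\cF_{k,W}$ fits most labelings $\my\in\{-1,1\}^n$.
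\end{enumerate}
They imply that every $\my\in[-1,1]^n$ can be fit on $99\%$ of the points. If the data is $\delta$-separated of order $\lceil\log n\rceil$, they are also equivalent to:
\begin{enumerate}
\item[(iii)] $\cF_{k,W}$ interpolates every $\my\in[-1,1]^n$.
\end{enumerate}
\end{theorem}

The precise statements are Proposition \ref{prop:lower} and Theorem \ref{thm:main}. No relation between $n$ and $d$ is assumed. With the same polylogarithmic slack, the least weight needed at width $k$ is therefore given by
\[
W(k)^2\ \approx\ \sup_{V,\ \rho>0}\ \frac{\#\{i:\dist(x_i,V)\le\rho\}-k\dim V}{\rho^2}.
\]

\paragraph{Three consequences.}
First, suppose that $\sum_ix_ix_i^\top\preceq\frac{\omega n}{d}\Id$. If $s$ points lie within $\rho$ of $V$, then splitting their squared norms along $V$ and $V^\perp$ gives $s\le\frac{\omega n}{d}\dim V+n\rho^2$. So the data is $(\omega n/d,\sqrt n)$-spread. Since $\omega=d$ is always allowed, \emph{every} separated data set can be memorized, in the senses of Theorem \ref{thm:informal}, with total weight $\tilde O(\sqrt n)$. When $|x_i\cdot x_j|\le\gamma$, the harmonic network uses about $n\gamma^2$ neurons and weight $\gamma\sqrt{nd}$. For fixed accuracy we obtain $\tilde O(\omega n/d)$ and $\tilde O(\sqrt n)$ for any constant $\gamma<1$, and for $\gamma\le c/\log n$ the memorization is exact.

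Second, size and weight can be in conflict. For normalized Gaussian data with covariance eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of sum one, the trade-off is $W(k)^2\approx n/\sum_{j>n/k}\lambda_j$ (Appendix \ref{sec:gauss}). For $\lambda_j\propto j^{-\alpha}$ with $\alpha>1$ this reads
\[
W(k)=\tilde\Theta\Big(\sqrt n\,(n/k)^{(\alpha-1)/2}\Big).
\]
In high dimension a handful of neurons can memorize such data, but reaching weight $\tilde O(\sqrt n)$ takes nearly $n$ of them.

Third, when \eqref{eq:spread} fails we can say how much of the data can be memorized. On any separated set, however large, the biggest subset on which all sign patterns can be fit has size roughly
\begin{equation}\label{eq:cap}
\mathrm{cap}(k,W)=\inf_{V,\rho}\Big(k\dim V+W^2\rho^2+\#\{i:\dist(x_i,V)>\rho\}\Big).
\end{equation}
This is Theorem \ref{thm:cap} in Appendix \ref{sec:cap}.

One case of the trade-off is left open. For worst-case labels on \emph{all} the points, under plain separation, we only obtain $\tilde O(k^2)$ neurons and weight $\tilde O(W\sqrt k)$, and we do not know whether any polynomial loss is necessary. We have also made no attempt to optimize the powers of $\log(2W)/\delta$.

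\paragraph{The construction.}
The basic feature is $(v\cdot x)\cos(u\cdot x+\beta)$, where $u$ is random and $v$ is computed from the labels. If $|v\cdot x|$ is about $h$ on the data, then the feature is a finite difference of sinusoids with step $v/h$, and it costs weight about $\|v\|+h\|u\|$. The second term is the problem: $u$ has to distinguish the points, and a Gaussian vector in all of $\R^d$ is too long. We split spread data into a few \emph{blocks}. Each block is close to a subspace whose dimension is small enough, relative to the value of $h$ on that block, that we can afford to draw $u$ from it. Outside the block $v\cdot x$ may be huge, and an extra Gaussian perturbation of $u$ cancels the feature there. Averaging such features halves the error in the supremum norm, and the last tiny residual is removed by linear algebra.

The necessity of \eqref{eq:spread} is the easier direction, and we prove it right away. It does not use separation.

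\begin{proposition}\label{prop:lower}
If the data is not $(Ck\log(2W),CW)$-spread, then $\cF_{k,W}$ fits a uniformly random $\my\in\{-1,1\}^n$ with probability at most $1/n$.
\end{proposition}

\begin{proof}
For $S\subseteq[n]$ of size $s$ and $G\subseteq\R^S$, put $\mathcal R(G)=\E\sup_{g\in G}\sum_{i\in S}y_ig_i$. By the contraction lemma \cite[Lemma 26.9]{SB}, applying a $1$-Lipschitz map to each coordinate does not increase $\mathcal R$. Clip the coordinates to $[-1/4,1/4]$. One sign then affects the supremum by at most $1/2$, so the bounded differences inequality gives
\begin{equation}\label{eq:mcd}
\mathcal R(G)\le s/8\quad\Longrightarrow\quad\P\big(\exists g\in G:\ y_ig_i\ge1/4\text{ for all }i\in S\big)\le e^{-s/8}.
\end{equation}
By homogeneity we may write any $f\in\cF_{k,W}$ with $\|a\|_1\le W$ and $\|(w_\ell,b_\ell)\|\le1$.

If $n>(24W)^2$, take $S=[n]$ and let $G$ consist of all output vectors. Contraction gives $\mathcal R(G)\le2W\sqrt{2n}\le n/8$, and \eqref{eq:mcd} concludes.

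Now let $n\le(24W)^2$ and $C\geq 24$. There is a subspace $V$, necessarily of dimension $r\ge1$, and a set $S$ of
\[
s>Ckr\log(2W)+C^2W^2\rho^2
\]
points within distance $\rho$ of $V$. Write $x_i=u_i+z_i$ with $u_i\in V$ and $z_i\perp V$. Round $a$ to a point $a'$ of a $\frac1{16}$-net of the $\ell_1$ ball of radius $W$. Round each $(P_Vw_\ell,b_\ell)$ to a point $(w'_\ell,b'_\ell)$ of a $\frac1{16W}$-net of the unit ball of $V\times\R$. There are at most $(33W)^{k(r+2)}\le e^{s/16}$ outcomes. On $S$, the network is uniformly within $1/4$ of an element of
\[
G=\Big\{\Big(\sum_{\ell}a'_\ell\,\psi(w'_\ell\cdot u_i+b'_\ell+w_\ell\cdot z_i)\Big)_{i\in S}:\ \|w_1\|,\dots,\|w_k\|\le1\Big\}.
\]
Contraction, applied to each neuron, gives $\mathcal R(G)\le W\,\E\|\sum_{i\in S}y_iz_i\|\le W\rho\sqrt s\le s/8$. By \eqref{eq:mcd} and a union bound, the probability of a fit is at most $e^{-s/16}$. Finally $s\ge C\log(2W)\ge16\log n$.
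\end{proof}

\section{Related works}

\paragraph{Memorization with few neurons.}
Besides \cite{Baum,BELM}, ReLU networks of size $O(n/d)$ for binary labels appear in \cite{YSJ}. For random isotropic inputs, size $\tilde O(n/d)$ is also reached in the neural tangent kernel (NTK) regime \cite{Daniely,MZ}, and \cite{MZ} gives a nearly matching lower bound for polynomially bounded weights. Instance-dependent size bounds for three-layer networks are proved in \cite{DFG}. The law of robustness \cite{BLN,Shmalo} concerns a different trade-off, between size and Lipschitz constant on random isotropic data.

\paragraph{Total weight.}
Controlling capacity by the weight goes back to Bartlett \cite{Bartlett}; see also \cite{NTS,VSS}. The lower bounds on capacity in this literature exhibit specially chosen point sets, whereas here the points are given. For general separated data, placing one bump at each point costs weight linear in $n$ \cite{Woj}. The closest work to ours is \cite{BELM}, and we know of no earlier characterization of the feasible pairs $(k,W)$ for a general data set.

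\paragraph{Anisotropic data.}
Splitting the space into a low-dimensional part and a part of small norm, as in Proposition \ref{prop:lower}, is familiar from linear interpolation \cite{KZSS}. For linear models with spectrum $j^{-\alpha}$, the squared norm of a near-interpolator is $\Omega(n^\alpha)$ \cite{WSH}. This agrees with the narrow end of our scaling law.

\paragraph{Points near subspaces.}
At $\rho=0$, condition \eqref{eq:spread} is the Rado--Horn criterion for a partition into $k$ linearly independent sets \cite{Horn}, and \eqref{eq:cap} is modeled on the rank formula for a union of matroids. Conditions of this type govern radial isotropic position \cite{Barthe,Forster}, and a version with neighborhoods of subspaces is used in \cite{AKS} to bound the conditioning of that position. Our Lemma \ref{lem:reweight} is a regularized form of the leverage score reweighting of \cite{CLMMPS}.

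\paragraph{Fourier features.}
We use random Fourier features \cite{RR}, the sampling argument of Maurey and Barron \cite{Barron}, and Rudin's moment computation for frequencies with few additive relations \cite{Rudin}. From \cite{BELM} we take the derivative neuron, the iteration on residuals, and the insight that weight is saved by differentiating with a large step while canceling the higher-order terms. They cancel these terms with complex rotations of a Hermite polynomial, and we do it with a real difference scheme.

\section{Elementary results on spread data}\label{sec:geometry}

From here to the end of Section \ref{sec:hat}, the data is $(k,W)$-spread and $\delta$-separated. We may assume $k\le n$, because \eqref{eq:spread} remains true with $\min(k,n)$ in place of $k$. We may assume $d\le n$ by restricting to the span of the data. Set
\[
L=C_0\log(2W)/\delta ,
\]
where $C_0$ is a large absolute constant. Thus $L$ exceeds any constant we need, and
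\begin{equation}\label{eq:L}
\delta\ge4/L,\qquad k\le n\le W^2\le e^{L/100}.
\end{equation}
We write $A\lesssim A'$ if $A\le L^CA'$. The identity matrix is $\Id$, the imaginary unit is $\ii$, and $P_E$ is the orthogonal projection onto $E$.

Apart from the bound $n\le W^2$, the spread condition enters only through the next lemma.

\begin{lemma}\label{lem:reweight}
Let $I\subseteq[n]$ be nonempty and let $\tau>0$. There are weights $p_i\in(0,1]$, $i\in I$, such that, with
\[
M=\tau\Id+\sum_{i\in I}p_ix_ix_i^\top,\qquad\mu_i=x_i^\top M^{-1}x_i,
\]
one has $p_i\mu_i\le\frac1{8k}$, with equality whenever $p_i<1$. Moreover, if $J\subseteq I$ and $\theta\ge2\big(\tau+\sum_{i\in I\setminus J}p_i\big)$, then for every $t>0$,
\begin{equation}\label{eq:count}
N(t):=\#\{i\in I:p_i\ge t\}\le\frac{|J|}4+\frac{W^2\theta}{8kt}.
\end{equation}
\end{lemma}

\begin{proof}
Maximize $\frac1{8k}\sum_i\log p_i-\log\det M$ over $(0,1]^I$. The maximum is attained because $\det M\ge\tau^d$. The derivative with respect to $\log p_i$ is $\frac1{8k}-p_i\mu_i$, which gives the first claim.

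Let $V$ be spanned by the eigenvectors of $M$ with eigenvalue larger than $\theta$, and put $G=\sum_{i\in J}p_ix_ix_i^\top$. Since $G\succeq M-\frac\theta2\Id$ and $G\succeq0$, computing the trace in an eigenbasis of $M$ gives
\[
\tfrac12\dim V\le\tr(M^{-1}G)=\sum_{i\in J}p_i\mu_i\le\frac{|J|}{8k}.
\]
If $p_i\ge t$, then $\dist(x_i,V)^2\le\theta\mu_i\le\theta/(8kt)$. Now apply \eqref{eq:spread}.
\end{proof}

A very small $\tau$ puts the data in an approximate radial isotropic position, with quasi-polynomial distortion.

\begin{lemma}\label{lem:forster}
There is a symmetric matrix $T$ with $\|T\|\le e^{L^2}$ and $\|Tx_i\|\ge1$ for all $i$, such that the unit vectors $z_i=Tx_i/\|Tx_i\|$ satisfy $\sum_iz_iz_i^\top\preceq8k\,\Id$.
\end{lemma}

\begin{proof}
Let $Q=nW^2$ and $m=\lfloor\log_2n\rfloor+1$. Apply Lemma \ref{lem:reweight} with $I=[n]$ and $\tau=Q^{-m}$. For $t=Q^{-j}$ with $0\le j<m$, we may take $J=\{i:p_i\ge t/Q\}$ and $\theta=4nt/Q$ in \eqref{eq:count}. This gives $N(t)\le\frac14N(t/Q)+\frac12$. Hence $N(t)\ge1$ implies $N(t/Q)\ge2N(t)$. As $2^m>n$, we must have $N(1)=0$.

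Thus $8kp_i\mu_i=1$ for all $i$. Put $T=\sqrt{8k}\,M^{-1/2}$. Then $\|Tx_i\|^2=1/p_i\ge1$ and $\sum_iz_iz_i^\top=T(M-\tau\Id)T\preceq8k\,\Id$. Also $\|T\|\le\sqrt{8k/\tau}\le e^{L^2}$ by \eqref{eq:L}.
\end{proof}

A larger $\tau$ leads to the decomposition on which the main construction rests.

\begin{definition}
A nonempty set $S\subseteq[n]$ is a \emph{block} if there are vectors $(x_i^*)_{i\in S}$, a subspace $E$ and a number $h>0$ such that, with $\Sigma=\sum_{i\in S}x_i^*(x_i^*)^\top$,
\begin{gather}
x_i^*\cdot x_i=1,\qquad x_i^\top\Sigma x_i\le h^2,\qquad\dist(x_i,E)\le L^{-2}\qquad\text{for all }i\in S,\label{eq:block1}\\
h^2\le L^8k,\qquad\tr\Sigma+h^2\dim E\le L^9W^2.\label{eq:block2}
\end{gather}
\end{definition}

Note that \eqref{eq:block1} forces $h\ge1$ and $\dim E\ge1$. The two quantities in \eqref{eq:block2} will become the size and the squared weight of the network.

\begin{proposition}\label{prop:blocks}
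The set $[n]$ can be partitioned into at most $L^3$ blocks.
\end{proposition}

\begin{proof}
We show that every set $I$ of size $s\ge1$ contains a block of size at least $s/L^2$. Removing such blocks one after another proves the proposition.

Apply Lemma \ref{lem:reweight} with $\tau=ks/W^2$. Taking $J=I$, $\theta=2\tau$ and $t=1$ in \eqref{eq:count} shows that at least $s/2$ indices have $p_i<1$. For these, $\frac1{8k}<\mu_i\le\frac1\tau$, and the endpoints of this range have ratio at most $8W^2$. So there is a set $S_0$ of at least $s/L$ such indices on which $\mu\le\mu_i\le2\mu$, for some $\mu$. For $i\in S_0$ put $x_i^*=M^{-1}x_i/\mu_i$, so that $x_i^*\cdot x_i=1$. Using $\mu_i^{-2}\le8kp_i/\mu$ and $M^{-2}\preceq M^{-1}/\tau$, we get
\begin{equation}\label{eq:duals}
\sum_{i\in S_0}x_i^*(x_i^*)^\top\preceq\frac{8k}{\mu}M^{-1},
\qquad
\|x_i^*\|^2\le\frac1{\tau\mu_i}\le\frac{8W^2}s.
\end{equation}

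For $j\ge0$, let $E_j$ be spanned by the eigenvectors of $G=\sum_{i\in I}x_ix_i^\top$ with eigenvalue larger than $\theta_j=k2^{-j}$. Then $\dim E_j\le s/\theta_j$. For $i\in I$, the vector $x'=P_{E_j^\perp}x_i$ satisfies
\[
\|x'\|^4=(x'\cdot x_i)^2\le x'^\top Gx'\le\theta_j\|x'\|^2,
\]
so $\dist(x_i,E_j)^2\le\theta_j$. Define the level of $i$ as the least $j$ with $\dist(x_i,E_j)\le L^{-2}$. There are at most $\log_2(kL^4)+2\le L$ levels. Choose $S\subseteq S_0$ of size at least $s/L^2$ with a common level $j$, and put $E=E_j$.

If $j=0$, keep the vectors $x_i^*$ and take $h^2=16k$. By \eqref{eq:duals}, $x_i^\top\Sigma x_i\le h^2$ on $S$ and $\tr\Sigma\le8W^2$. Also $h^2\dim E\le16s\le16W^2$.

If $j\ge1$, the vectors $x_i'=P_{E_{j-1}^\perp}x_i$, $i\in S$, have norm larger than $L^{-2}$. In this case take $x_i^*=x_i'/\|x_i'\|^2$ instead, and $h^2=L^8\theta_{j-1}\le L^8k$. Then $x_i^*\cdot x_i=1$, $\Sigma\preceq h^2\Id$, $\tr\Sigma\le L^4s$ and $h^2\dim E\le2L^8s$. In both cases $S$ is a block.
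\end{proof}

\section{The NTK network}\label{sec:ntk}

We first interpolate with the right number of neurons and a crude bound on the weight. This network will only be applied to a tiny residual.

\begin{proposition}\label{prop:exact}
Every $\my\in\R^n$ is interpolated by a network with $\lesssim k$ neurons and total weight at most $e^{2L^2}\|\my\|_\infty$.
\end{proposition}

Let $R=L^5$. Draw $w\sim\cN(0,L^4\Id)$ and, independently, $b$ uniformly from $[-R,R]$. Let $D$ be the diagonal matrix with entries $D_i=\one\{w\cdot x_i>b\}$.

\begin{lemma}\label{lem:gates}
The matrix $K=(\E D_iD_j)_{i,j}$ satisfies $K\succeq\frac1{8R^2}\Id$.
\end{lemma}

\begin{proof}
Let $\chi(t)=e^{\ii(1-R)}$ for $t<1-R$, and $\chi(t)=\ii e^{\ii t}$ otherwise. Then $|\chi|=1$, and $e^{\ii s}=\int_{-R}^R\chi(t)\one\{s>t\}\,dt$ for $|s|\le R-1$. Fix a unit vector $\theta\in\R^n$. On the event $\max_i|w\cdot x_i|\le R-1$, the Cauchy--Schwarz inequality gives
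\[
\Big|\sum_i\theta_ie^{\ii w\cdot x_i}\Big|^2\le4R^2\,\E_b\Big(\sum_i\theta_iD_i\Big)^2.
\]
This event fails with probability at most $ne^{-L}$. The left side is always at most $n$, and by separation its mean is at least $1-ne^{-L^4\delta^2/2}$. By \eqref{eq:L}, it follows that $4R^2\,\theta^\top K\theta\ge1/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
Assume $\|\my\|_\infty=1$. Let $\Gamma$ be the Gram matrix of the vectors $z_i$ from Lemma \ref{lem:forster}. Then $0\preceq D\Gamma D\preceq8k\,\Id$. Since $\Gamma$ has unit diagonal, the Schur product theorem gives $\E D\Gamma D=K\circ\Gamma\succeq\frac1{8R^2}\Id$.

We use the matrix Chernoff bound \cite[Theorem 1.1]{Tropp} in the following form. If a sum of independent positive semidefinite $n\times n$ matrices, each of norm at most $\kappa$, has mean $\succeq\lambda\Id$, then it is $\succeq\frac\lambda2\Id$ except with probability $ne^{-\lambda/(8\kappa)}$. Take $N=\lceil L^{12}k\rceil$ independent copies $(w_\ell,b_\ell,D^{(\ell)})$, so that we may use $\kappa=8k$ and $\lambda=L^2k/8$. Each of the events
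\[
\sum_\ell D^{(\ell)}\Gamma D^{(\ell)}\succeq\Id,
\qquad
\min_{i,\ell}|w_\ell\cdot x_i-b_\ell|\ge\frac1{nN},
\qquad
\sum_\ell\|w_\ell\|\le4NL^2\sqrt n
\]
has probability at least $3/4$. For the second this is a union bound, and for the third it is Markov's inequality. Fix an outcome in all three.

The linear map $(v_\ell)_\ell\mapsto\big(\sum_\ell D_i^{(\ell)}v_\ell\cdot z_i\big)_i$, multiplied by its adjoint, is $\sum_\ell D^{(\ell)}\Gamma D^{(\ell)}$. It therefore has a right inverse of norm at most one. Applying this inverse to $(y_i/\|Tx_i\|)_i$ gives vectors with $\sum_\ell\|v_\ell\|^2\le n$ and
\[
\sum_\ell\one\{w_\ell\cdot x_i>b_\ell\}\,(Tv_\ell)\cdot x_i=y_i\qquad\text{for all }i.
\]
Let $\eta=(2n^{3/2}N\|T\|)^{-1}$. Adding $\eta Tv_\ell$ to $w_\ell$ changes the sign of no $w_\ell\cdot x_i-b_\ell$. Hence
\[
f(x)=\frac1\eta\sum_{\ell=1}^N\Big(\psi\big((w_\ell+\eta Tv_\ell)\cdot x-b_\ell\big)-\psi(w_\ell\cdot x-b_\ell)\Big)
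\]
interpolates $\my$. It has $2N$ neurons, and its weight is at most $(nL)^C\|T\|\le e^{2L^2}$.
\end{proof}

\section{The hat network}\label{sec:hat}

We now state the sufficiency half of Theorem \ref{thm:informal}. Recall that $\lesssim$ hides a fixed power of $L=C_0\log(2W)/\delta$, and nothing else.

\begin{theorem}\label{thm:main}
Let the data be $(k,W)$-spread and $\delta$-separated.
\begin{enumerate}
\item[(a)] Let $y_1,\dots,y_n\in[-1,1]$ be independent with mean zero. With probability at least $1-1/n$, for every $\epsilon\in[n^{-2},\frac12]$ there is a network $f$ with $\lesssim k/\epsilon^2$ neurons and $\WW(f)\lesssim W$ such that $|f(x_i)-y_i|\le\epsilon$ for all $i$.
\item[(b)] For every $\my\in[-1,1]^n$ and $\epsilon\in(0,\frac12]$, there is a network $f$ with $\lesssim k/\epsilon^4$ neurons and $\WW(f)\lesssim W/\epsilon$ such that $|f(x_i)-y_i|\le\epsilon$ for all but at most $3\epsilon n$ indices.
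\item[(c)] Suppose that the data is $\delta$-separated of order $q$, and put $B=k^{1/(4q-2)}$. Then every $\my\in[-1,1]^n$ is interpolated by a network $f$ with $\lesssim B^2k$ neurons and $\WW(f)\lesssim BW$. If $q\ge\log n$, the same holds with $B=1$.
\end{enumerate}
\end{theorem}

The theorem comes from a very small random network whose mean is close to the labels.

\begin{proposition}\label{prop:step}
Let $1\le q\le\lceil\log n\rceil$ be an integer and $B=k^{1/(4q-2)}$. There is a set of labelings in $[-1,1]^n$, called \emph{$q$-tame}, with the following properties.
\begin{enumerate}
\item[(i)] For each $q$-tame $\my$ there is a random network $F$ with $\lesssim1$ neurons such that
\[
\sup_x|F(x)|\lesssim B\sqrt k,\qquad\E\,\WW(F)\lesssim BW,\qquad\max_j|\E F(x_j)-y_j|\le\tfrac12e^{-2q}.
\]
\item[(ii)] If the data is $\delta$-separated of order $q$, every $\my\in[-1,1]^n$ is $q$-tame.
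\item[(iii)] If $q=\lceil\log n\rceil$, independent mean-zero labels in $[-1,1]$ are $q$-tame with probability at least $1-1/n$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\my$ be $q$-tame and let $e^{-2q}\le\epsilon\le1/2$. Average $\lceil L^CB^2k/\epsilon^2\rceil$ independent copies of $F$. By Hoeffding's inequality, with probability greater than $1/2$ the average is within $\epsilon/2$ of its mean at all $n$ points. By Markov's inequality, with probability at least $1/2$ its weight is at most $2\E\WW(F)$. So there is a network $f$ with
\begin{equation}\label{eq:sampled}
\lesssim B^2k/\epsilon^2\text{ neurons},\qquad\WW(f)\lesssim BW,\qquad\max_j|f(x_j)-y_j|\le\epsilon.
\end{equation}
For $q=\lceil\log n\rceil$ we have $B\le2$ and $e^{-2q}\le n^{-2}$. This proves (a).

For (c), separation of order $q$ implies separation of every lower order, so we may assume $q\le\lceil\log n\rceil$. All labelings are then $q$-tame, and we can apply \eqref{eq:sampled} with $\epsilon=1/2$ repeatedly to the rescaled residual. After $t$ rounds the residual is at most $2^{-t}$ in the supremum norm, and the weights of the successive networks are bounded by a geometric series. Stop after $\lceil3L^2\rceil$ rounds. Proposition \ref{prop:exact} then removes the residual at an additional weight of at most one.

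For (b), the case $\epsilon<1/n$ follows from (c) with $q=1$. Otherwise define independent labels
\[
\tilde y_i=\begin{cases}\epsilon y_i&\text{with probability }1-\epsilon,\\-(1-\epsilon)y_i&\text{with probability }\epsilon.\end{cases}
\]
They have mean zero, so the conclusion of (a) holds with probability at least $1/2$. With probability at least $2/3$, the second case occurs at most $3\epsilon n$ times. Fix an outcome with both properties, approximate $\tilde{\my}$ to accuracy $\epsilon^2$, and divide the network by $\epsilon$.
\end{proof}

The rest of the section proves Proposition \ref{prop:step}.

\subsection{A Fourier feature for one block}

Fix a partition as in Proposition \ref{prop:blocks}, together with $(x_i^*)$, $\Sigma$, $E$ and $h$ for each block. None of this depends on the labels. Consider one block $S$. For every $j\in[n]$ put
\[
\sigma_j^2=\frac{x_j^\top\Sigma x_j}{h^2}=\frac1{h^2}\sum_{i\in S}(x_i^*\cdot x_j)^2.
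\]
We have $\sigma_j\le1$ on $S$, but $\sigma_j$ may be very large elsewhere. Draw independently
\[
u\sim\cN(0,L^6P_E),\qquad g\sim\cN(0,\Sigma/h^2),\qquad\beta\text{ uniform on }[0,2\pi].
\]
Given $\my\in[-1,1]^n$, put $c_i=y_ie^{\sigma_i^2/2}\in[-2,2]$ for $i\in S$, and
\[
v=2\sum_{i\in S}c_i\cos(u\cdot x_i+\beta)\,x_i^*.
\]
It is important that $v$ does not depend on $g$. Averaging over $g$ and $\beta$ gives
\begin{equation}\label{eq:feature}
\E\big[(v\cdot x_j)\cos((u+g)\cdot x_j+\beta)\big]=e^{-\sigma_j^2/2}\sum_{i\in S}c_i\,(x_i^*\cdot x_j)\,\E\cos(u\cdot(x_i-x_j)).
\end{equation}
If $j\in S$, the term $i=j$ contributes exactly $y_j$.

The other terms are tiny, because $E$ distinguishes a point of $S$ from every other data point, including those far from $E$. Indeed, let $i\in S$, $j\ne i$ and $r=\|x_i-x_j\|\ge4/L$. Since both points are unit vectors,
\[
\|P_E(x_i-x_j)\|\ge(x_i-x_j)\cdot P_Ex_i\ge\frac{r^2}2-\frac r{L^2}\ge\frac4{L^2}.
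\]
Consequently
\begin{equation}\label{eq:offdiag}
0\le\E\cos(u\cdot(x_i-x_j))\le e^{-L}\qquad(i\in S,\ j\ne i).
\end{equation}
This also bounds the length of $v$:
\begin{equation}\label{eq:vnorm}
\E\|v\|^2=2\sum_{i,j\in S}c_ic_j(x_i^*\cdot x_j^*)\,\E\cos(u\cdot(x_i-x_j))\le8(1+ne^{-L})\tr\Sigma\le16\tr\Sigma.
\end{equation}

\subsection{Tame labels}

Call $\my$ \emph{$q$-tame} if, for every block of the partition and every $j\in[n]$,
\begin{equation}\label{eq:tame}
\E_{u,\beta}\,(v\cdot x_j)^{2q}\le(Lh\sigma_j)^{2q}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:step}(ii)]
Put $\alpha_i=c_i\,x_i^*\cdot x_j$ and $Z=\sum_{i\in S}\alpha_ie^{\ii u\cdot x_i}$. Then $\|\alpha\|\le2h\sigma_j$ and $|v\cdot x_j|\le2|Z|$. Expand $\E|Z|^{2q}$ as a sum over pairs of $q$-tuples from $S$. The pairs in which one tuple is a permutation of the other contribute at most $q!\,\|\alpha\|^{2q}$.

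Any other pair has a frequency $\sum_im_ix_i$ of norm at least $\delta$. By \eqref{eq:block1}, its projection onto $E$ has norm at least $\delta-2qL^{-2}\ge2/L$. So the corresponding exponential has mean at most $e^{-2L^4}\le n^{-q}$. Together these pairs contribute at most $n^{-q}\|\alpha\|_1^{2q}\le\|\alpha\|^{2q}$. Hence $\E(v\cdot x_j)^{2q}\le(32q)^q(h\sigma_j)^{2q}$, which implies \eqref{eq:tame}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:step}(iii)]
For fixed $u$ and $\beta$, the quantity $v\cdot x_j$ is a linear form in $\my$ whose coefficient vector has norm at most $4h\sigma_j$. A mean-zero variable in $[-1,1]$ is a conditional expectation of a uniform sign. The inequalities of Jensen and Khintchine therefore give
\[
\E_{\my}\E_{u,\beta}(v\cdot x_j)^{2q}\le(2q)^q(4h\sigma_j)^{2q}.
\]
By Markov's inequality, \eqref{eq:tame} fails with probability at most $(32q/L^2)^q\le n^{-3}$. There are at most $n$ blocks and $n$ indices $j$.
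\end{proof}

\subsection{From sinusoids to ReLU}

Two one-dimensional facts turn the feature in \eqref{eq:feature} into a network. The first is the classical central difference formula of high order.

\begin{lemma}\label{lem:diff}
There are numbers $\nu_t\in[-1,1]$, indexed by the integers $1\le|t|\le q$, such that for all real $\theta$ and $s$,
\[
\Big|\sum_t\nu_t\sin(\theta+ts)-s\cos\theta\Big|\le s^{2q}.
\]
\end{lemma}

\begin{proof}
The function $\kappa(r)=4^q\binom{2q}q^{-1}\sin^{2q}(r/2)$ is a nonnegative even trigonometric polynomial of degree $q$ with mean one. So $\kappa(r)=1-2\sum_{t=1}^q\kappa_t\cos(tr)$ with $|\kappa_t|\le1$. Taking $\nu_{\pm t}=\pm\kappa_t/t$ gives
\[
\sum_t\nu_t\sin(\theta+ts)=\Big(s-\int_0^s\kappa(r)\,dr\Big)\cos\theta.
\]
Finally, $\sin^{2q}(r/2)\le|r/2|^{2q-1}$ implies $\kappa(r)\le|r|^{2q-1}$.
\end{proof}

The second fact concerns the hat function
\[
\Delta(s)=\max(0,1-|s|)=\psi(s+1)-2\psi(s)+\psi(s-1).
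\]
A randomly shifted hat reproduces a sinusoid on a long interval, and has almost zero mean against any wide Gaussian. Recall that $R=L^5$. Let $b=b_1+b_2$, where $b_1$ is uniform on $[-R,R]$ and $b_2\sim\cN(0,L^2)$ is independent of it. Put $A=R/(1-\cos1)$ and
\[
\varphi_\beta(s)=\E_b\big[A\sin(b+\beta)\,\Delta(s-b)\big].
\]

\begin{lemma}\label{lem:window}
For every $\beta$ one has $|\varphi_\beta|\le2$, and:
\begin{enumerate}
\item[(i)] $|\varphi_\beta(s)-\sin(s+\beta)|\le e^{-L}$ for $|s|\le R/2$;
\item[(ii)] $|\E\varphi_\beta(s+\sigma Z)|\le e^{-L}$ for all $s\in\R$ and $\sigma\ge L$, where $Z\sim\cN(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The density of $b$ is $m/(2R)$, where $m(s)=\P(|s-b_2|\le R)$. Thus
\[
\varphi_\beta(s)=\frac1{2(1-\cos1)}\int_{-1}^1\Delta(r)\sin(s-r+\beta)\,m(s-r)\,dr.
\]
The prefactor is less than $2$, which gives $|\varphi_\beta|\le2$. With $m$ replaced by $1$, the right side equals $\sin(s+\beta)$. Since $1-m\le e^{-L}/2$ on $[-R/2-1,R/2+1]$, we get (i).

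The Fourier transform of $m$ satisfies $|\hat m(\zeta)|\le2Re^{-L^2\zeta^2/2}$. By Fourier inversion, for every $s'$,
\[
\big|\E\,e^{\ii\sigma Z}m(s'+\sigma Z)\big|\le\frac R\pi\int e^{-L^2\zeta^2/2-\sigma^2(1+\zeta)^2/2}\,d\zeta\le Re^{-L^2/4}\le\frac{e^{-L}}2.
\]
This gives (ii).
\end{proof}

\subsection{Completing the proof of Proposition \ref{prop:step}}

It remains to prove part (i). Let $\my$ be $q$-tame and fix a block $S$. Set
\[
H=L^{10}h^{2q/(2q-1)}.
\]
By \eqref{eq:block2}, $H\lesssim Bh\lesssim B\sqrt k\le n$. With $b$ independent of $(u,g,\beta)$, define
\[
f_S(x)=HA\sin(b+\beta)\sum_t\nu_t\,\Delta(\xi_t\cdot x-b),
\qquad
\xi_t=u+g+\frac tH\,v.
\]

\paragraph{Size and weight.}
This network has $6q$ neurons, and $|f_S|\le2qHA\lesssim B\sqrt k$ everywhere. Its weight is at most $4HA\sum_t(\|\xi_t\|+|b|+1)$. By \eqref{eq:vnorm}, \eqref{eq:block2} and $\dim E\ge1$,
\[
\E\,\WW(f_S)\lesssim H\sqrt{\dim E}+\frac Hh\sqrt{\tr\Sigma}+\E\|v\|\lesssim B\Big(h\sqrt{\dim E}+\sqrt{\tr\Sigma}\Big)\lesssim BW.
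\]

\paragraph{The mean.}
We claim that for every $j\in[n]$,
\begin{equation}\label{eq:bias}
\big|\E f_S(x_j)-y_j\one\{j\in S\}\big|\le L^{-4}e^{-2q}.
\end{equation}
Call a quantity \emph{negligible} if its absolute value is $\lesssim ne^{-L}$. By \eqref{eq:L} and $q\le\lceil\log n\rceil$, a bounded number of negligible terms add up to at most half of the right side of \eqref{eq:bias}. Averaging over $b$ gives
\begin{equation}\label{eq:mean}
\E f_S(x_j)=H\sum_t\nu_t\,\E\varphi_\beta(\xi_t\cdot x_j).
\end{equation}

Suppose first that $\sigma_j>L$, so that $j\notin S$. Conditionally on $u$ and $\beta$, each $\xi_t\cdot x_j$ is Gaussian with variance $\sigma_j^2$. By Lemma \ref{lem:window}(ii), the quantity \eqref{eq:mean} is negligible, as required.

Suppose now that $\sigma_j\le L$. By \eqref{eq:tame} and the choice of $H$,
\begin{equation}\label{eq:tail}
H\,\E\Big(\frac{v\cdot x_j}H\Big)^{2q}\le\frac{(L^2h)^{2q}}{H^{2q-1}}=L^{10-16q}.
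\end{equation}
The centered Gaussian $(u+g)\cdot x_j$ has standard deviation at most $2L^3$, so it lies in $[-R/4,R/4]$ except with probability $e^{-L}$. When it does, and $|v\cdot x_j|\le H$, every $\xi_t\cdot x_j$ lies in $[-R/2,R/2]$. By Lemma \ref{lem:window}, replacing $\varphi_\beta$ with $\sin(\cdot+\beta)$ therefore changes \eqref{eq:mean} by a negligible term plus at most
\[
6qH\,\P(|v\cdot x_j|>H)\le6qL^{10-16q}.
\]
Next apply Lemma \ref{lem:diff} with $\theta=(u+g)\cdot x_j+\beta$ and $s=v\cdot x_j/H$. By \eqref{eq:tail}, at a further cost of $L^{10-16q}$ we arrive at the left side of \eqref{eq:feature}. By \eqref{eq:offdiag}, that quantity differs from $y_j\one\{j\in S\}$ by at most $2\sqrt n\,h\sigma_je^{-L}$, which is negligible. Since $7qL^{10-16q}\le\frac12L^{-4}e^{-2q}$ for all $q\ge1$, the claim \eqref{eq:bias} follows.

Finally, let $F=\sum_Sf_S$, where the sum runs over the at most $L^3$ blocks. The bounds on size, supremum and weight grow by a factor of at most $L^3$, and $|\E F(x_j)-y_j|\le e^{-2q}/L$. This proves Proposition \ref{prop:step}. \qed

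\appendix

\section{The capacity on an arbitrary separated set}\label{sec:cap}

A class \emph{shatters} a set of points if it fits every sign pattern on that set. Here the data need not be spread, and $n$ may be arbitrarily large compared with $W$. Recall the quantity $\mathrm{cap}(k,W)$ from \eqref{eq:cap}.

\begin{theorem}\label{thm:cap}
Let the data be $\delta$-separated, and put $N=\mathrm{cap}(k,W)$. Every subset shattered by $\cF_{k,W}$ has size at most $CN\log(2W)$. Some subset of size at least $N/9$ is shattered by networks with $\lesssim k$ neurons and total weight $\lesssim W$.
\end{theorem}

\begin{proof}
Note that $N\ge1$. By Proposition \ref{prop:lower}, a shattered set of two or more points is $(Ck\log(2W),CW)$-spread. Counting separately its points within distance $\rho$ of $V$ and its other points gives the first claim.

For the second claim, put $m=\lceil N/3\rceil\le N$ and $\rho^2=N/(3W^2)$. We first find a $(2k,4W)$-spread subset of size $m$. If $k\dim V\le m-1$, then by \eqref{eq:cap} at least $m$ data points are at distance more than $\rho$ from $V$.

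Write $m=m_1+\dots+m_k$ with $0\le m_\ell\le\lceil m/k\rceil$, so that $k(m_\ell-1)\le m-1$. Choose disjoint groups one after another, the $\ell$-th consisting of $m_\ell$ unused points that span a parallelepiped of maximal volume. Whenever a nonempty group is chosen, fewer than $m$ points have been used. So every subspace of dimension less than $m_\ell$ is at distance more than $\rho$ from some unused point. It follows that the maximal volume is positive. By maximality, each point of a group is at distance more than $\rho$ from the span of the others. Each group therefore has a dual basis $(x_i^*)$ with $\|x_i^*\|\le1/\rho$.

Suppose that $s$ points of one group lie within distance $\rho/2$ of a subspace $V$. On these points,
\[
\Id_s=(x_i^*\cdot P_Vx_j)_{i,j}+(x_i^*\cdot P_{V^\perp}x_j)_{i,j}.
\]
The first matrix has rank at most $\dim V$, so the second has nuclear norm at least $s-\dim V$. The second is also a product of matrices with Frobenius norms at most $\sqrt s/\rho$ and $\sqrt s\rho/2$, so its nuclear norm is at most $s/2$. Hence $s\le2\dim V$. The union of the groups thus satisfies \eqref{eq:spread}, with parameters $(2k,4W)$, for radii up to $\rho/2$. It does so for larger radii because $m\le(4W)^2(\rho/2)^2$.

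If $m=1$, a single neuron shatters this set. Otherwise Theorem \ref{thm:main}(a) fits at least half of its sign patterns. The Sauer--Shelah lemma then gives a shattered subset of size $\lfloor m/2\rfloor\ge N/9$.
\end{proof}

\section{Gaussian data}\label{sec:gauss}

Let $g_1,\dots,g_n$ be independent centered Gaussian vectors in $\R^d$ whose common covariance has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$ of sum one. Put $x_i=g_i/\|g_i\|$, and $\cT(r)=\sum_{j>r}\lambda_j$ for real $r\ge0$.

\begin{proposition}\label{prop:gauss}
With probability $1-O(1/n)$, the following hold for all $2\le k\le n$, all $W$ and all $q$.
\begin{enumerate}
\item[(i)] If the data is $(k,W)$-spread, then $W^2\,\cT(cn/k)\ge cn$.
\item[(ii)] If $W^2\,\cT\big(C\frac nk\log n\big)\ge Cn\log n\log(2d)$, then the data is $(k,W)$-spread.
\item[(iii)] The data is $\delta$-separated of order $q$ whenever $\delta^2\le c\,\cT(Cq\log n)/(\log n\log(2d))$.
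\end{enumerate}
\end{proposition}

\begin{proof}
Let $V_r$ be spanned by the top $\min(r,d)$ eigenvectors. Since $\E\|g_i\|^4\le3$, the Paley--Zygmund inequality gives $\P(\|g_i\|^2\ge1/2)\ge1/12$. Together with Markov's inequality, this shows that $\dist(x_i,V_r)^2\le48\cT(r)$ with probability at least $1/24$. So, except with probability $(n+1)e^{-cn}$, for each $r\le n$ at least $n/48$ points satisfy this bound. Taking $r=\lfloor n/(96k)\rfloor$ in \eqref{eq:spread} proves (i).

Let $1\le s\le n$ satisfy $\cT(Cs\log n)>0$. Since $\sum_{j\le d}1/j\le2\log(2d)$, there is an index $m>Cs\log n$ with $m\lambda_m\ge\cT(Cs\log n)/(2\log(2d))$. An $m\times s$ standard Gaussian matrix has least singular value at least $\sqrt m-\sqrt s-t$, except with probability $e^{-t^2/2}$ \cite[Theorem II.13]{DS}. Apply this with $t=\sqrt m/4$ to the top $m$ standardized coordinates of each set of $s$ points, and take a union bound over these sets and over $s$. Also $\max_i\|g_i\|^2\le C\log n$ with probability $1-1/n$. We conclude that, with probability $1-O(1/n)$, for every $s$ and every $\theta\in\R^n$ with at most $s$ nonzero entries,
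\[
\Big\|\sum_i\theta_ix_i\Big\|\ge\rho_s\|\theta\|,
\qquad\text{where }\rho_s^2=\frac{c\,\cT(Cs\log n)}{\log n\log(2d)}.
\]
Taking $s=2q$ gives (iii).

For (ii), condition \eqref{eq:spread} is immediate when $r=\dim V$ is zero or at least $n/k$. Otherwise, by the last display, the squared distances from any $2r$ points to $V$ add up to at least $r\rho_{2r}^2$. So if $\rho^2<\rho_{2r}^2/2$, fewer than $2r\le kr$ points lie within $\rho$ of $V$. If $\rho^2\ge\rho_{2r}^2/2$, the hypothesis gives $W^2\rho^2\ge n$.
\end{proof}

\begin{corollary}
Fix $\alpha>1$, let $\lambda_j\propto j^{-\alpha}$, and suppose that $n^2\le d\le n^{O(1)}$. With probability $1-O(1/n)$, for every $k$ with $\mathrm{polylog}(n)\le k\le n$, the least $W$ for which $\cF_{k,W}$ interpolates all of $[-1,1]^n$ is
\[
\tilde\Theta\Big(\sqrt n\,(n/k)^{(\alpha-1)/2}\Big).
\]
The powers of $\log n$ may depend on $\alpha$.
\end{corollary}

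\begin{proof}
Here $\cT(r)$ is of order $(1+r)^{1-\alpha}$ for $r\le d/2$. By Proposition \ref{prop:gauss}(iii), the data is $\delta$-separated of order $\lceil\log n\rceil$ with $1/\delta=\mathrm{polylog}(n)$. Only values of $W$ polynomial in $n$ are relevant, so $L=\mathrm{polylog}(n)$. The lower bound follows from Propositions \ref{prop:lower} and \ref{prop:gauss}(i). The upper bound follows from Proposition \ref{prop:gauss}(ii) and Theorem \ref{thm:main}(c), both applied with $k/\mathrm{polylog}(n)$ in place of $k$.
\end{proof}

\end{document}
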